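\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cG}{\mathcal G}
\newcommand{\cM}{\mathcal M}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}

\title{Location Mixtures without Sum of Squares Proofs}
\author{Claude}
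\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A mixture of $k$ distributions on $\R^d$ whose means are $k^\gamma$ apart can be clustered in polynomial time, for every $\gamma>0$, if the components have bounded moments \emph{and these bounds have Sum of Squares proofs} (Hopkins and Li; Kothari, Steinhardt and Steurer). Certifying moment bounds is hard in general under the Small-Set Expansion Hypothesis. Without certificates, the best dimension-independent separation known in polynomial time is about $\sqrt k$.

We show that no certificate is needed when the components are translates of one distribution. For every $\gamma>0$ there is a $t$ such that any mixture of $k$ translates of an \emph{arbitrary, unknown} distribution with bounded $t$-th moments can be learned at separation $k^\gamma$ in time $\mathrm{poly}(d,k)$. The separation does not depend on the dimension.

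The algorithm is spectral. Truncating the eigenvalues of a moment matrix yields a bounded linear map which sends a high tensor power of the signal to a lower one. We show that the vectors reproduced by such a map can be located in polynomial time by contracting the map with samples.
\end{abstract}

\section{Introduction}

We study the following problem.
\begin{quote}
\textbf{Learning location mixtures.} Let $\cZ$ be an unknown mean-zero distribution on $\R^d$ with $\E_{W\sim\cZ}\ip{W,u}^t\le 1$ for all unit vectors $u$. Let $\mu_1,\dots,\mu_k\in\R^d$ be unknown vectors at pairwise distance at least $\Delta$. Given independent samples $\mu_i+W$, with $i$ random and $W\sim\cZ$, cluster the samples and estimate the means.
\end{quote}
The case $\cZ=\mathcal N(0,\Id)$, up to scaling, is the spherical Gaussian mixture. There the separation $k^{1/4}$ of Vempala and Wang \cite{VW02} was improved to $k^\gamma$, for every $\gamma>0$, in three simultaneous works \cite{HL18,KSS18,DKS18}.

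The identifiability argument of Hopkins and Li \cite{HL18} needs only $O(1/\gamma)$ bounded moments. Their algorithm needs more: the moment bound must have a low-degree Sum of Squares (SoS) proof. They call such distributions \emph{explicitly bounded}. Whether efficient algorithms need this extra assumption has since become a central question of the area \cite{HL19,DHPT25,HT26}.

There is reason to think that they do. Under the Small-Set Expansion Hypothesis, no efficient algorithm certifies the fourth moments of every distribution with $t$ sub-Gaussian moments, for any constant $t$ \cite{BBH+12,HL19}. For general distributions with bounded $t$-th moments, the known polynomial-time algorithms need separation about
\[
\min\bigl\{\sqrt k,\ \ d^{1/4-1/(2t)}\,k^{2/t}\bigr\}.
\]
The first bound uses only the covariance \cite{DKK+22}. The second is a recent result of Hopkins and Tiegel \cite{HT26}. So in high dimension, moments beyond the second have been of no algorithmic use unless they come with a certificate. We know of no better published bound for translates of one unknown distribution.

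\subsection{Results}

We show that for location mixtures the moment bound is enough.

\begin{theorem}[Informal, uniform weights; see Theorem~\ref{thm:main}]\label{thm:intro}
For every $\gamma>0$ there are $t=2^{O(1/\gamma)}$ and an algorithm with the following guarantee. Let $\cZ$ be any distribution on $\R^d$ with $t$-th moments at most $1$. Given samples from a uniform mixture of $k$ translates of $\cZ$ with separation $\Delta\ge C_\gamma k^\gamma$, the algorithm runs in time $C_\gamma(dk)^{O(t)}$. With high probability it estimates every mean to within $k^{-10}$, and it returns a classifier which errs with probability at most $k^{-10}$.
\end{theorem}

The algorithm is told nothing about $\cZ$, not even its covariance. We assume no symmetry, smoothness or independence of coordinates, and no moments beyond the $t$-th. In particular, $\cZ$ may be one of the distributions whose moments are hard to certify.

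The formal theorem is more general in three ways. It allows unequal weights. It allows each component to depart from the common shape on a $k^{-\gamma}$ fraction of its mass. Finally, with no separation assumption at all, it returns a short list containing a point within $O_\gamma(k^\gamma)$ of every mean.

\paragraph{What remains open}
We do not settle the case of $k$ unrelated components, nor that of adversarial outliers. Section~\ref{sec:techniques} explains where the common shape is used. Also, our $t$ is exponential in $1/\gamma$, whereas $O(1/\gamma)$ moments suffice information-theoretically.

\subsection{Related work}

\paragraph{Moment certificates}
The class of distributions known to be explicitly bounded has grown from rotated product distributions \cite{HL18} to Poincar\'e \cite{KSS18}, sub-Gaussian \cite{DHPT25} and log-concave distributions \cite{Sto26}. For general distributions, Hopkins and Tiegel \cite{HT26} give certificates which lose a factor $d^{1/4-1/(2t)}$. Jeronimo, Wu and Xu \cite{JWX26} obtain nearly lossless certificates, at SoS degree polynomial in the input size. Our algorithm certifies nothing about $\cZ$.

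\paragraph{Mixture models}
Under a covariance bound alone, clustering is possible at separation about $\sqrt k$; see \cite{AM05,CSV17,DKK+22}. Liu and Li \cite{LL22} cluster translates of a Poincar\'e distribution at polylogarithmic separation in polynomial time, given access to the base distribution. Kalavasis, Kothari, Li and Zampetakis \cite{KKLZ26} need no separation when the characteristic function decays slowly. Statistical query lower bounds for Gaussians with unknown bounded covariances \cite{DKPZ23} suggest that when the shape is unknown, the exponent of the running time must grow as $\gamma\to0$.

\paragraph{Sources of the techniques}
Reducing clustering to a test on the difference of two samples, and building unbiased estimators of tensor powers of the mean from extra samples, are ideas we take from \cite{LL22}. Spectral truncation and random contraction are standard in robust tensor decomposition \cite{MSS16,SS17}, and contraction with data points is central to \cite{HT26}. Lemma~\ref{lem:walk} is an algorithmic form of the classical proof that hypercontractive inequalities tensorize. The new ingredients are that truncation preserves a \emph{relation between two degrees} (Lemma~\ref{lem:truncate}), and that such a relation can be solved in polynomial time (Lemmas~\ref{lem:balance} and~\ref{lem:walk}).

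\subsection{Organization}
Section~\ref{sec:techniques} gives an overview and Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:main} states the algorithm and derives the main theorem from four lemmas. These are proved in Sections~\ref{sec:window}, \ref{sec:truncate} and~\ref{sec:rounding}.

\section{Techniques}\label{sec:techniques}

Consider a toy case. We observe $X=\delta+Z$, where $Z$ is noise with bounded moments and $\delta$ is independent of $Z$. The signal $\delta$ equals $Rv$ with probability $1/k$ and is zero otherwise. Here $R=k^\gamma$, and we want the unit vector $v$. The covariance does not reveal $v$. The moment of order $a\gg1/\gamma$ is large in direction $v$, but maximizing it is the problem believed to be hard.

\subsection{A relation between two degrees}

Suppose that from $X$ we can form unbiased estimators of $\delta^{\otimes a}$ and $\delta^{\otimes 5a}$. Let $G$ be the second moment matrix of this pair. The event $\delta\ne0$ contributes a rank-one term to $G$, whose off-diagonal block sends $v^{\otimes5a}$ to a multiple of $v^{\otimes a}$. The noise contributes a matrix which is small on product tensors, but which can have eigenvalues polynomial in $d$. These eigenvalues obstruct a spectral certificate.

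We simply truncate them. An eigenvector with a huge eigenvalue corresponds to a polynomial with unit variance and tiny coefficients. By unbiasedness, its conditional mean given $\delta$ is a polynomial in $\delta$ with the same tiny coefficients. It is therefore almost uncorrelated with the event $\delta\neq0$, and truncation does not damage the signal. The off-diagonal block of the truncated matrix is a map $T$ with
\begin{equation}\label{eq:reproduce}
\|T\|\le1,\qquad T(y^{\otimes5})\approx\vartheta\,y,\qquad y=v^{\otimes a},
\end{equation}
where $\vartheta>0$ does not depend on $d$.

This is where the common shape is used. If two components have covariances which are far apart in Frobenius norm, then the label itself may be close to a polynomial with tiny coefficients.

\subsection{From the relation to a direction}

View $T$ as a matrix-valued polynomial $S$, by fixing four of its five arguments. Suppose that its coefficient matrices satisfy both $\sum_\alpha S_\alpha S_\alpha^\top\preceq\Id$ and $\sum_\alpha S_\alpha^\top S_\alpha\preceq\Id$. We evaluate $S$ and $S^\top$ alternately at fresh samples and multiply the results, using $O(\log d/\log k)$ samples in all. With inverse polynomial probability, every one of these samples has $\delta\ne0$. The product then grows by a factor of nearly $R$ per sample in expectation. Such growth is possible only if some partial contraction points partly along $v$.

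The first of the two bounds is just $\|T\|\le1$. The second can fail, but only on a subspace of half the dimension, so we recurse on that subspace. Over $\log d$ levels one might expect to lose track of $y$. The fifth power in \eqref{eq:reproduce} prevents this. If $y$ has norm $p$ in one subspace, then either we succeed at once or its norm $p'$ in the next satisfies $p'^5\gtrsim\vartheta p$. This recursion has a positive fixed point.

\subsection{From one direction to all the means}

The method above finds only the largest signals. To reach the others, we take differences of samples and discard those which are long in a direction already found. We discard softly, so that what survives is still close to a sum of independent signal and noise. Each round separates a new pair of components. The unbiased estimators come from summing samples with roots of unity as coefficients, which cancels the moments of $Z$ without our knowing them.

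\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_p=(\E|f|^p)^{1/p}$. The pairing $\ip{x,z}=\sum_ix_iz_i$ is bilinear, also for complex vectors. The letter $u$ denotes a real unit vector. We count arithmetic operations on real numbers and treat eigendecompositions as exact.

\paragraph{Parameters}
Fix $\gamma\in(0,1]$ and set
\[
a_0=\lceil4/\gamma\rceil,\qquad I=\lceil400/\gamma\rceil,\qquad q=20\cdot6^Ia_0,\qquad t=2000\,q\,\lceil1/\gamma\rceil.
\]
The letters $c,C$ denote positive constants which depend only on $\gamma$. The integer $K$ is at least a sufficiently large $K_0(\gamma)$, and
\[
\kappa=K^{\gamma/100}.
\]
Thus $\kappa^{100}=K^\gamma\le K$ and $\kappa^t\ge K^{20q}$.

\begin{definition}[Location mixture]\label{def:model}
A \emph{$(K,\gamma)$-location mixture} is the law of $x=\mu_i+W$, where $i\in[k]$ has probability $\lambda_i\ge1/K$ and, given $i$, $W\sim\cZ_i$. We require that
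\begin{enumerate}
\item each $\cZ_i$ has mean zero and $\E_{\cZ_i}\ip{W,u}^t\le1$ for all $u$;
\item there is a probability measure $\cZ$ with $\cZ_i\ge(1-K^{-\gamma})\cZ$ for all $i$.
\end{enumerate}
\end{definition}

Exact translates are the case $\cZ_i=\cZ$. In general we attach to each sample a hidden coin, independent of $i$. With probability $1-K^{-\gamma}$ it declares the sample \emph{common}, and then $W\sim\cZ$.

\paragraph{Differences}
A \emph{difference} is $X=x-x'$ for two independent samples. Its \emph{label} is the pair $(i,j)$ of their components. We write $X=\delta+Z$ with $\delta=\mu_i-\mu_j$, and let $\cM$ be the set of all such $\delta$. Every label has probability at least $K^{-2}$. Given the label, $Z$ has mean zero and $\|\ip{Z,u}\|_t\le2$. A difference is common if both samples are. Given that it is common, $Z$ is independent of the label.

\paragraph{Seminorms}
For a finite set $U$ of unit vectors let $N(x)=\max_{u\in U}|\ip{u,x}|$, with $N=0$ if $U$ is empty. Call $U$ \emph{admissible} if $|U|\le2K^2$ and
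\[
\|\delta\|\le K^2(1+N(\delta))\qquad\text{for all }\delta\in\cM.
\]
For admissible $U$ and $z\ge\kappa$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\Pr[N(Z)>z\mid\text{label}]\le2K^2(2/z)^t\le(Kz)^{-8q}.
\end{equation}
The same bound holds for $N(W)$, and for $|\ip{Z,u}|$ with any fixed $u$.

\paragraph{Windows}
For $0\le j\le3q$ let $\rho_j=\kappa^{30+j/(3q)}$. The \emph{window} $Q_j$ is the law of a difference $X$ conditioned on being accepted, where $X$ is accepted with probability $e^{-N(X)/\rho_j}$. By \eqref{eq:tail}, the label $(1,1)$ alone makes the acceptance probability at least $K^{-2}/2$. So we can sample from $Q_j$ efficiently.

\begin{definition}[Approximate convolution]\label{def:conv}
Let $\nu$ be a finitely supported symmetric distribution on the ball of radius $R$ in $\R^d$. Put
\[
M_p=\max_u\ \E_{\delta\sim\nu}|\ip{\delta,u}/R|^p,
\]
which is at most $1$ and nonincreasing in $p$. A random vector $X$ is an \emph{approximate convolution with signal $\nu$ and radius $R$} if $M_q\ge K^{-4}$ and there is an event $\cG$ with the following properties.
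\begin{enumerate}
\item Conditioned on $\cG$, we have $X=\delta+Z$ with $\delta\sim\nu$ independent of $Z$, and $\|\ip{Z,u}\|_q\le4$ for all $u$.
\item $\Pr[\cG^c]\le\kappa^{-28}$, and $\E|\ip{X,u}|^p\one_{\cG^c}\le\kappa^{-28}R^pM_p+8^q$ for all $u$ and $1\le p\le q$.
\end{enumerate}
\end{definition}
Such an $X$ satisfies
\begin{equation}\label{eq:Xmoments}
\E|\ip{X,u}|^p\le C(R^pM_p+1)\qquad(1\le p\le q).
\end{equation}

\begin{definition}[Balanced map]
Let $S$ be a multilinear map with values in $\R^{D\times D}$, and let $S_\alpha$ be its values on tuples of standard basis vectors. We call $S$ \emph{balanced} if $\sum_\alpha S_\alpha S_\alpha^\top\preceq\Id$ and $\sum_\alpha S_\alpha^\top S_\alpha\preceq\Id$.
\end{definition}

\section{Mixture models: algorithm and analysis}\label{sec:main}

\begin{theorem}[Main theorem]\label{thm:main}
Let $\gamma\in(0,1]$ and $K\ge K_0(\gamma)$. There is an algorithm which, given $K$, $\gamma$ and samples from a $(K,\gamma)$-location mixture on $\R^d$, uses $(dK)^{O(t)}$ time and samples and does the following with probability at least $1-1/K$.
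\begin{enumerate}
\item[(a)] It outputs a list of at most $K^2$ vectors which contains a point within $2K^\gamma$ of each $\mu_i$.
\item[(b)] If $\|\mu_i-\mu_j\|\ge K^\gamma$ for all $i\ne j$, it outputs $\hat\mu_1,\dots,\hat\mu_k$ and disjoint sets $E_1,\dots,E_k\subseteq\R^d$, each an intersection of $O(K^2)$ halfspaces. After reordering, $\|\hat\mu_i-\mu_i\|\le K^{-10}$, and a sample from component $i$ lies in $E_i$ with probability at least $1-K^{-10}$.
\end{enumerate}
\end{theorem}
Theorem~\ref{thm:intro} is the case $K=\max(k,K_0)$.

\subsection{Algorithm and main lemmas}

The first lemma says that while $U$ fails to separate some distant pair of means, one of the windows is an approximate convolution of large radius.

\begin{lemma}[Windows]\label{lem:window}
Let $U$ be admissible. Suppose that some $\delta\in\cM$ has $\|\delta\|\ge\kappa^{100}$ and $N(\delta)\le\kappa^{30}$. Then for some $j<3q$ and some power of two $R\in[\kappa^{100},2K^3]$, a sample from $Q_j$ is an approximate convolution with radius $R$. Its signal is supported on $\{\delta\in\cM:N(\delta)\le\kappa^{31}\}$.
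\end{lemma}

The second lemma produces the relation \eqref{eq:reproduce}. It is the heart of the paper.

\begin{lemma}[Truncation]\label{lem:truncate}
There is a procedure \textsc{Truncate}$(a,R,\beta)$ which, in time $(dK)^{O(a)}$, turns samples of a random vector $X$ into a linear map $T:(\R^D)^{\otimes5}\to\R^D$, where $D=d^a$. The map is symmetric in its five arguments and has $\|T\|\le1$.

Suppose $X$ is an approximate convolution with signal $\nu$, radius $R\ge\kappa^{100}$, and $M_2\le\kappa^{-2}$. Then for some $a\in\{6^ia_0:0\le i<I\}$ and some power of two $\beta\in[K^{-4},1]$, the following holds with probability $1-K^{-4}$. There are a unit vector $y\in\R^D$ and $\vartheta\in[c\kappa^{-9},1]$ such that
\begin{enumerate}
\item $\|T(y^{\otimes5})-\vartheta y\|\le\vartheta^{5/4}/5$;
\item $y$ is a complex linear combination of tensors $R^{-a}\,\delta_1\otimes\dots\otimes\delta_a$ with $\delta_l\in\operatorname{supp}\nu$, whose coefficients have total modulus at most $C\kappa$.
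\end{enumerate}
\end{lemma}

The last two lemmas turn this relation into a direction.

\begin{lemma}[Balancing]\label{lem:balance}
Let $T:(\R^D)^{\otimes5}\to\R^D$ be symmetric with $\|T\|\le1$. A procedure \textsc{Balance}$(T)$ computes $O(\log 2D)$ balanced $4$-linear maps on $\R^D$ in time $D^{O(1)}$. If a unit vector $y$ and $\vartheta\in(0,1]$ satisfy $\|T(y^{\otimes5})-\vartheta y\|\le\vartheta^{5/4}/5$, then one of these maps has $\|S(y,y,y,y)\|\ge\vartheta^{5/4}/40$.
\end{lemma}

\begin{lemma}[Contraction with samples]\label{lem:walk}
Let $S:(\R^d)^n\to\R^{D\times D}$ be a balanced $n$-linear map. A procedure \textsc{Contract}$(S)$ uses fresh differences and outputs a list of unit vectors in time $(dK)^{O(n)}(2D)^{O(1/\gamma)}$. Suppose $\delta_1,\dots,\delta_n\in\cM$ have norms at most $2K^3$ and $\|S(\delta_1,\dots,\delta_n)\|\ge\kappa^{99n}$. Then with probability $1-e^{-K}$ the list contains a vector $u$ with $|\ip{u,\delta_l}|\ge\kappa^{50}$ for some $l$.
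\end{lemma}

A $4$-linear map on $\R^{d^a}$ is also a $4a$-linear map on $\R^d$, with the same coefficient matrices. This is how the output of \textsc{Balance} is passed to \textsc{Contract}. Every step of Algorithm~\ref{alg:main} uses fresh samples.

\begin{algorithm}[htb]
\caption{Finding separating directions}\label{alg:main}
\begin{algorithmic}[1]
\State Form the empirical second moment matrix of differences. Let $U$ be an orthonormal basis of the span of its eigenvectors with eigenvalue above $5$.\label{line:init}
\For{at most $K^2+1$ rounds}
  \State $\cL\gets\emptyset$
  \For{$j=0,\dots,3q-1$}
    \State Add to $\cL$ a top eigenvector of the empirical second moment matrix of $Q_j$.\label{line:pca}
    \For{$a\in\{6^ia_0:0\le i<I\}$ and powers of two $R\in[\kappa^{100},2K^3]$, $\beta\in[K^{-4},1]$}
      \State $T\gets\textsc{Truncate}(a,R,\beta)$, run on samples from $Q_j$.
      \State For each $S\in\textsc{Balance}(T)$, add the output of $\textsc{Contract}(S)$ to $\cL$.
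    \EndFor
  \EndFor
  \State For each $u\in\cL$, estimate $\Pr[N(X)\le\kappa^{32},\ |\ip{u,X}|\ge\kappa^{49}]$ over differences $X$, to within $K^{-2}/4$.
  \State If some estimate is at least $K^{-2}/2$, add one such $u$ to $U$. Otherwise \textbf{return} $U$.\label{line:test}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Proof of main theorem}

\begin{proposition}\label{prop:directions}
Algorithm~\ref{alg:main} runs in time $(dK)^{O(t)}$. With probability $1-O(K^{-2})$ it returns an admissible $U$ such that every $\delta\in\cM$ with $\|\delta\|\ge K^\gamma$ has $N(\delta)>\kappa^{30}$.
\end{proposition}

\begin{proof}
The running time follows from the lemmas, since $a\le q$ and $q/\gamma\le t$.

\emph{Initialization.} Use $(dK)^{O(1)}$ differences in line~\ref{line:init}. By Chebyshev's inequality, with probability $1-K^{-2}$ every label has empirical frequency at least $K^{-2}/2$, and the empirical second moment matrix of $Z$ is at most $5\,\Id$. On $\cM^\perp$ the empirical second moments of $X$ and $Z$ agree, so $|U|\le k$. For $u\perp U$, both $\ip{X,u}$ and $\ip{Z,u}$ have empirical $L^2$ norm at most $\sqrt5$. Hence $|\ip{\delta,u}|\le2\sqrt{10}\,K$ for all $\delta\in\cM$. It follows that $\|\delta\|\le\sqrt k\,N(\delta)+7K$, and $U$ is admissible.

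\emph{The test.} By Hoeffding's inequality, all estimates in a round are accurate with probability $1-K^{-4}$. By \eqref{eq:tail}, both $N(Z)\le\kappa$ and $|\ip{u,Z}|\le\kappa$ hold except with probability $2K^{-8q}$. This has two consequences.
\begin{itemize}
\item If some $\delta\in\cM$ has $N(\delta)\le\kappa^{31}$ and $|\ip{u,\delta}|\ge\kappa^{50}$, then $u$ passes the test in line~\ref{line:test}. Call such a $u$ \emph{useful}.
\item If $u$ passes, then some $\delta\in\cM$ has $N(\delta)\le\kappa^{33}<|\ip{u,\delta}|$.
\end{itemize}
So each added direction shrinks the set $\{\delta\in\cM:N(\delta)\le\kappa^{33}\}$. At most $k^2$ directions are added, $U$ stays admissible, and the algorithm returns.

\emph{Progress.} It remains to show that whenever the hypothesis of Lemma~\ref{lem:window} holds, $\cL$ contains a useful vector with probability $1-O(K^{-4})$. Let $j$, $R$ and $\nu$ be given by that lemma.

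Suppose first that $M_2>\kappa^{-2}$. By \eqref{eq:Xmoments}, polynomially many samples estimate the second moment matrix of $Q_j$ to within $1$ in operator norm, with probability $1-K^{-4}$. Since $\nu$ is symmetric, Definition~\ref{def:conv} gives, for all $u$,
\[
\tfrac12\E_\nu\ip{\delta,u}^2\le\E_{Q_j}\ip{X,u}^2\le\E_\nu\ip{\delta,u}^2+\kappa^{-28}R^2M_2+C.
\]
As $R^2M_2\ge\kappa^{198}$, the vector $u$ from line~\ref{line:pca} has $\E_\nu\ip{\delta,u}^2\ge R^2M_2/4$. So it is useful.

Now suppose that $M_2\le\kappa^{-2}$. By Lemmas~\ref{lem:truncate} and~\ref{lem:balance}, one of the maps $S$ has $\|S(y,y,y,y)\|\ge c\kappa^{-45/4}$. Expand each copy of $y$ by item 2 of Lemma~\ref{lem:truncate}, and put $n=4a\ge16$. By the triangle inequality there are $\delta_1,\dots,\delta_n\in\operatorname{supp}\nu$ with
\[
\|S(\delta_1,\dots,\delta_n)\|\ge c\,\kappa^{-45/4-4}R^n\ge\kappa^{-16}R^n\ge\kappa^{99n}.
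\]
Lemma~\ref{lem:walk} now supplies a useful vector.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $U$ be as in Proposition~\ref{prop:directions}. Draw $K^2$ samples, which we call anchors. With probability $1-K^{-2}$, every component supplies an anchor and every anchor has $N(W)\le\kappa$. For each anchor $x_0$ let $E=\{x:N(x-x_0)\le2\kappa\}$, and output the average of the fresh samples which fall in $E$.

Fix an anchor from component $j$. By \eqref{eq:tail}, a sample from $j$ misses $E$ with probability at most $K^{-8q}$. In particular $\Pr[E]\ge1/(2K)$. Call component $i$ \emph{remote} if $z=N(\mu_i-\mu_j)/2>\kappa^{30}/2$. A sample from a remote component lies in $E$ only if $N(W)>z$, and admissibility gives $\|\mu_i-\mu_j\|+1\le K^3z$. By \eqref{eq:tail} and Cauchy--Schwarz, for remote $i$ and $p\in\{1,2\}$,
\begin{equation}\label{eq:remote}
\|\mu_i-\mu_j\|\Pr[E\mid i]\le K^{-q},\qquad \E\bigl[|\ip{x-\mu_j,u}|^p\one_E\bigm| i\bigr]\le K^{-q}.
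\end{equation}
Every other component has $\|\mu_i-\mu_j\|<K^\gamma$. So $\E[\|x-\mu_j\|^2\mid E]\le dK^{O(1)}$. Hence $(dK)^{O(1)}$ samples estimate $\E[x\mid E]$ to within $K^{-11}$ for all anchors, with probability $1-K^{-2}$.

For (a), H\"older's inequality gives $\|\E[W\mid E]\|\le\Pr[E]^{-1/t}\le\kappa$. With \eqref{eq:remote} we get $\|\E[x\mid E]-\mu_j\|\le K^\gamma+\kappa+2K^{1-q}$.

For (b), every $i\ne j$ is remote. Two anchors are then within $N$-distance $2\kappa$ if they come from the same component, and more than $4\kappa$ apart otherwise. Keep one anchor per component; the corresponding sets $E$ are disjoint. Since $W$ has mean zero, $\|\E[W\one_E\mid j]\|=\|\E[W\one_{E^c}\mid j]\|\le K^{-4q}$. With \eqref{eq:remote} we get $\|\E[x\mid E]-\mu_j\|\le4K^{1-q}$.
\end{proof}

\section{Windows are approximate convolutions}\label{sec:window}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
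\emph{Choice of scale.} Let $r_j=\max\{\|\delta\|:\delta\in\cM,\ N(\delta)\le\rho_j\}$. By hypothesis and admissibility,
\[
\kappa^{100}\le r_0\le\dots\le r_{3q}\le K^3-2.
\]
So $r_{j+1}\le K^{1/q}r_j$ for some $j<3q$. Let $\rho=\rho_j$, and let $R$ be the power of two in $[r_{j+1},2r_{j+1})$. Call a label \emph{near} if $N(\delta)\le\rho_{j+1}$, and \emph{far} otherwise. Note that $\rho_{j+1}\le\kappa^{31}$.

\emph{The event $\cG$.} Implement acceptance with an independent uniform $\omega\in[0,1]$, accepting when $\omega\le e^{-N(X)/\rho}$. Put $g=e^{-N(\delta)/\rho}$. Let $\cG$ be the event that
\[
\text{the label is near},\qquad\omega\le ge^{-\kappa/\rho},\qquad\text{the difference is common},\qquad N(Z)\le\kappa.
\]
It implies acceptance. Conditioned on $\cG$, the vectors $\delta$ and $Z$ are independent. The law $\nu$ of $\delta$ gives each near label weight proportional to $g\cdot\Pr[\text{label}]$, so it is symmetric. Let $\Omega$ be the sum of these weights. Then $K^{-2}\le\Omega\le1$, and the acceptance probability is at least $\Pr[\cG]\ge\Omega/2$.

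Given the label, the last two conditions have probability at least $1/2$. So $\|\ip{Z,u}\|_q\le4$ conditionally on $\cG$. The vector attaining $r_j$ has $\nu$-mass at least $K^{-2}/e$ and norm at least $K^{-1/q}R/2$. Hence $M_q\ge2^{-q}K^{-3}/e\ge K^{-4}$.

We split the accepted outcomes outside $\cG$ into two events. In both, $0\le p\le q$.

\emph{Near labels with $N(Z)\le\kappa$.} Call this event $B$. On $B$ we have $\omega\le ge^{\kappa/\rho}\le2g$. Moreover, either the difference is not common or $\omega>ge^{-\kappa/\rho}$. Therefore
\[
\Pr[B\mid\text{label}]\le g\,(4K^{-\gamma}+3\kappa/\rho)\le4\kappa^{-29}g.
\]
Since $\omega$ is independent of $Z$,
\[
\E\bigl[|\ip{X,u}|^p\one_B\bigm|\text{label}\bigr]\le2^pg\,\bigl(4\kappa^{-29}|\ip{\delta,u}|^p+2^{p+1}\bigr).
\]
Sum over labels and divide by the acceptance probability. Under $Q_j$, the event $B$ has probability at most $8\kappa^{-29}$, and it contributes at most $2^{p+3}\kappa^{-29}R^pM_p+4^{p+1}$ to the $p$-th moment.

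\emph{Far labels, or $N(Z)>\kappa$.} Call this event $B'$. By Cauchy--Schwarz,
\begin{equation}\label{eq:Bprime}
\E\bigl[|\ip{X,u}|^p\one_{B'}\bigm|\text{label}\bigr]\le(\|\delta\|+2)^q\Pr[B'\mid\text{label}]^{1/2}.
\end{equation}
For a near label this is at most $K^{3q}K^{-4q}$, by \eqref{eq:tail}. For a far label put $z=N(\delta)/2$, so that $\|\delta\|+2\le K^3z$. Either $N(Z)>z$ or $N(X)\ge z$, so the acceptance probability is at most $(Kz)^{-8q}+e^{-z/\rho}$. Now $z/\rho\ge\frac12\kappa^{1/(3q)}$ and $\rho\le K$. So $Kz$ is bounded by a fixed power of $z/\rho$, and $e^{-z/\rho}\le(Kz)^{-8q}$ once $K\ge K_0$. Thus \eqref{eq:Bprime} is at most $2K^{-q}$ for every label. Under $Q_j$, the event $B'$ contributes at most $1/K\le\kappa^{-100}$ to each moment, including $p=0$.

Adding the bounds for $B$ and $B'$ gives item 2 of Definition~\ref{def:conv}.
\end{proof}

\section{Capturing the signal with a truncated moment matrix}\label{sec:truncate}

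In this section we prove Lemma~\ref{lem:truncate}.

\subsection{The procedure}

Let $s=6a$, $\zeta=e^{2\pi\sqrt{-1}/s}$ and $\eps=\kappa^{-8}$. From independent copies $X_1,\dots,X_s$ of $X$, form
\[
Y=\frac1{sR}\sum_{l=1}^s\zeta^lX_l,\qquad \Phi=\bigl(Y^{\otimes a},\ \overline Y^{\otimes5a}\bigr)\in\C^D\oplus\C^{D^5},\qquad G=\frac1\beta\E\Phi\Phi^*.
\]
For a positive semidefinite matrix $A$ define
\[
F(A)=\eps A(\Id+\eps A)^{-1}=\Id-(\Id+\eps A)^{-1}.
\]
\textsc{Truncate} computes an empirical version $\widehat G$ of $G$. It returns the real part $T$ of the upper right $D\times D^5$ block of $F(\widehat G)$. Clearly $\|T\|\le1$. The second part of $\Phi$ is a symmetric tensor, so $T$ is symmetric in its five arguments.

\subsection{Choosing the degree}

We have $M_{a_0}\le1$ and $M_{6^Ia_0}\ge M_q\ge K^{-4}\ge\kappa^{-I}$. So some $a=6^ia_0$ with $i<I$ satisfies
\begin{equation}\label{eq:plateau}
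M_a\le\kappa M_{6a}.
\end{equation}
Fix this $a$, and let $\beta$ be the power of two in $[M_a,2M_a)$. Note that $20a\le q$ and $R^{-a}\le K^{-4}\le\beta$.

From now on $\cG$ is the event that all of $X_1,\dots,X_s$ lie in their good events. Its probability $\pi_0$ is at least $1/2$. Conditioned on $\cG$ we have $Y=\xi+V$, where
\[
\xi=\frac1{sR}\sum_l\zeta^l\delta_l\qquad\text{and}\qquad V=\frac1{sR}\sum_l\zeta^lZ_l
\]
are independent and $\|\xi\|\le1$. We write $\E_\cG$ for expectation conditioned on $\cG$. A cyclic relabeling shows that $V$ and $\zeta V$ have the same law. Hence $\E_\cG V^{\otimes j}=0$ for $0<j<s$, and
\begin{equation}\label{eq:unbiased}
\E_\cG[Y^{\otimes j}\mid\xi]=\xi^{\otimes j}\qquad(0\le j<s).
\end{equation}
The relabeling $l\mapsto-l$ shows that $\xi$ and $\overline\xi$ have the same law.

Let $x\in\C^d$ with $\|x\|\le1$, and let $a\le p\le q$. Minkowski's inequality, Definition~\ref{def:conv} and \eqref{eq:Xmoments} give
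\begin{equation}\label{eq:Ymoments}
\E_\cG|\ip{x,\xi}|^p\le C\beta,\qquad\E_\cG|\ip{x,V}|^p\le CR^{-p},\qquad\E|\ip{x,Y}|^p\le C\beta.
\end{equation}
We also have
\begin{equation}\label{eq:Ybad}
\E|\ip{x,Y}|^{10a}\one_{\cG^c}\le CR^{-10a}\sum_{l,l'}\E|\ip{x,X_l}|^{10a}\one[X_{l'}\text{ is not good}]\le C\kappa^{-28}\beta.
\end{equation}
For $l\ne l'$ this uses independence. For $l=l'$ it uses item 2 of Definition~\ref{def:conv} and $R^{-10a}\le\kappa^{-28}\beta$.

\subsection{The reproduced vector}

The function $y\mapsto\E_\cG\ip{y,\xi^{\otimes a}}^6$ is real on $\R^D$. Let $y$ maximize it on the unit sphere, let $\tau$ be the maximum, and put $h=\ip{y,\xi^{\otimes a}}$.

\begin{lemma}\label{lem:fixed}
We have $\E_\cG[h^5\xi^{\otimes a}]=\tau y$, \ $\E_\cG|h|^p\le C\beta$ for all $p\ge2$, and $c\beta/\kappa\le\tau\le C\beta$.
\end{lemma}

\begin{proof}
The first claim is the Lagrange condition at $y$.

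The matrix $\E_\cG\,\xi^{\otimes a}(\xi^{\otimes a})^*$ has the same nonzero spectrum as the integral operator with Hermitian kernel $\ip{\overline\xi,\xi'}^a$. By the Schur test and \eqref{eq:Ymoments}, its norm is at most $C\beta$. So $\E_\cG|h|^2\le C\beta$. Since $|h|\le1$, this gives the second claim and $\tau\le C\beta$.

For the lower bound, let $v$ attain $M_s$. Put $f_l=\ip{v,\delta_l}/R$, and let $f$ have the same law. Then
\[
\tau\ge\E_\cG\ip{v,\xi}^s=s^{-s}\,\E_\cG\Bigl(\sum_l\zeta^lf_l\Bigr)^s.
\]
The $s$ terms which involve a single index contribute $sM_s$. Each other term has modulus $\prod_l|\E f^{j_l}|$, where $\sum_l j_l=s$ and at least two $j_l$ are positive. By symmetry of $\nu$ it vanishes unless all $j_l$ are even. In that case, log-convexity of moments bounds it by
\[
\E f^2\cdot\E f^{s-2}\le M_2M_a\le M_s/\kappa,
\]
using $M_2\le\kappa^{-2}$ and \eqref{eq:plateau}. There are at most $s^s\le\kappa$ such terms. So $\tau\ge s^{-s}M_s\ge c\beta/\kappa$.
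\end{proof}

Lemma~\ref{lem:fixed} expresses $y$ as a mixture of rank-one tensors:
\begin{equation}\label{eq:nuclear}
y=\E_\cG\bigl[\tau^{-1}h^5\,\xi^{\otimes a}\bigr],\qquad\E_\cG|\tau^{-1}h^5|\le C\kappa.
\end{equation}
Each $\xi$ is an average of vectors $\zeta^l\delta_l/R$, so this proves item 2 of Lemma~\ref{lem:truncate}. It also lets us control the polynomial $H=\ip{y,Y^{\otimes a}}$ using moments of linear forms only. This is why no certificate is needed.

Put $\phi=h^5\one_\cG$. For a random variable $\psi$, write $\|\psi\|_\beta=(\beta^{-1}\E|\psi|^2)^{1/2}$.

\begin{lemma}\label{lem:close}
$\|H^5-\phi\|_\beta\le C\kappa^{-9}$.
\end{lemma}

\begin{proof}
Apply Minkowski's inequality to \eqref{eq:nuclear}, and use \eqref{eq:Ymoments} and \eqref{eq:Ybad}. This gives
\[
\|H\|_{10}\le C\kappa\beta^{1/10},\qquad\|H\one_{\cG^c}\|_{10}\le C\kappa(\kappa^{-28}\beta)^{1/10}.
\]
In particular $\|H^5\one_{\cG^c}\|_\beta\le C\kappa^{5-14}$.

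On $\cG$, for $\|x\|\le1$,
\[
\bigl|\ip{x,Y}^a-\ip{x,\xi}^a\bigr|\le C\bigl(|\ip{x,\xi}|^{a-1}|\ip{x,V}|+|\ip{x,V}|^a\bigr).
\]
By independence and \eqref{eq:Ymoments}, the right side has conditional $L^{10}$ norm at most $C(\beta^{1/10}/R+R^{-a})$. This is at most $C\beta^{1/10}/R$, because $R^{-10(a-1)}\le R^{-a}\le\beta$. By \eqref{eq:nuclear} again, $\|(H-h)\one_\cG\|_{10}\le C\kappa\beta^{1/10}/R$. Finally, $|H^5-h^5|\le5|H-h|(|H|+|h|)^4$. H\"older's inequality gives $\|(H^5-h^5)\one_\cG\|_\beta\le C\kappa^5/R\le\kappa^{-9}$.
\end{proof}

\subsection{Truncation preserves the signal}

\begin{proof}[Proof of Lemma~\ref{lem:truncate}]
It remains to prove item 1. Define $\cA\psi=\beta^{-1}\E[\psi\Phi]$ on the Hilbert space of random variables with norm $\|\cdot\|_\beta$. Its adjoint is $\cA^*w=\Phi^*w$, and $G=\cA\cA^*$. Since $\sigma/(1+\eps\sigma^2)\le\eps^{-1/2}$ for every singular value $\sigma$,
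\begin{equation}\label{eq:resolvent}
\|(\Id+\eps G)^{-1}\cA\|\le\eps^{-1/2}.
\end{equation}
Let $m=\cA\phi$. By \eqref{eq:unbiased},
\[
m=\frac{\pi_0}\beta\,\E_\cG\Bigl[h^5\bigl(\xi^{\otimes a},\ \overline\xi^{\otimes5a}\bigr)\Bigr].
\]
No moment of the noise appears in this formula. By Lemma~\ref{lem:fixed}, the first block of $m$ is $\theta y$, where $\theta=\pi_0\tau/\beta\in[c/\kappa,C]$.

The vector $m$ is a mixture of vectors $w=(x^{\otimes a},\overline x^{\otimes5a})$ with $\|x\|\le1$, and the total weight is at most $\beta^{-1}\E_\cG|h|^5\le C$. For each such $w$ we have $\cA^*w=\ip{x,\overline Y}^a+\ip{\overline x,Y}^{5a}$, so $\|\cA^*w\|_\beta\le C$ by \eqref{eq:Ymoments}. Hence $\|\cA^*m\|_\beta\le C$.

Let $w_0=(0,y^{\otimes5})$, so that $\cA^*w_0=H^5$. Then
\begin{align*}
\eps^{-1}F(G)w_0-m&=(\Id+\eps G)^{-1}\cA H^5-m\\
&=(\Id+\eps G)^{-1}\cA\bigl(H^5-\phi-\eps\cA^*m\bigr).
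\end{align*}
By \eqref{eq:resolvent} and Lemma~\ref{lem:close}, this has norm at most $C\kappa^4(\kappa^{-9}+\kappa^{-8})\le C\kappa^{-4}$.

By \eqref{eq:Ymoments}, the entries of $\Phi\Phi^*$ have second moments at most $C$. So $(dK)^{O(a)}$ samples give $\|\widehat G-G\|\le\kappa^{-4}$ with probability $1-K^{-4}$. The resolvent identity gives $\|F(\widehat G)-F(G)\|\le\eps\|\widehat G-G\|$. Take the real part of the first block and put $\vartheta=\eps\theta\in[c\kappa^{-9},1]$. We obtain
\[
\|T(y^{\otimes5})-\vartheta y\|\le C\eps\kappa^{-4}=C\kappa^{-12}.
\]
This is at most $\vartheta^{5/4}/5$, because $\vartheta^{5/4}\ge c\kappa^{-45/4}$.
\end{proof}

\section{Rounding}\label{sec:rounding}

\subsection{Proof of Lemma~\ref{lem:balance}}

For $\alpha\in[D]^4$ let $T_\alpha=T(\,\cdot\,,e_{\alpha_1},\dots,e_{\alpha_4})\in\R^{D\times D}$. Then $\sum_\alpha T_\alpha T_\alpha^\top=TT^\top\preceq\Id$.

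Define orthogonal projectors as follows. Let $P_0=\Id$, and let $P_{j+1}$ project onto the span of the eigenvectors of
\[
B_j=\sum_\alpha T_\alpha^\top P_jT_\alpha
\]
with eigenvalue above $2$. Since $\tr B_j=\tr(P_jTT^\top)\le\rank P_j$, the rank at least halves at each step. So $P_j=0$ for $j>\log_2D$. For $0\le j\le\log_2D$ and $0\le i\le4$, \textsc{Balance} outputs
\[
S^{j,i}(x_1,\dots,x_4)=\frac1{\sqrt2}\,P_j\;T(\,\cdot\,,P_{j+1}x_1,\dots,P_{j+1}x_i,x_{i+1},\dots,x_4)\;(\Id-P_{j+1}).
\]

These maps are balanced. For $i=0$, the two bounds follow from $TT^\top\preceq\Id$ and from $(\Id-P_{j+1})B_j(\Id-P_{j+1})\preceq2\,\Id$. For $i>0$ we have only applied an orthogonal projection to the index $\alpha$. This cannot increase $\sum_\alpha\|S_\alpha x\|^2$ or $\sum_\alpha\|S_\alpha^\top x\|^2$.

Let $p=(\vartheta/2)^{1/4}$, so that the error $\vartheta^{5/4}/5$ is at most $\vartheta p/4$. The sequence $\|P_jy\|$ starts at $1$ and reaches $0$. So there is a $j\le\log_2D$ with $\|P_jy\|\ge p>\|P_{j+1}y\|$. Put $y'=P_{j+1}y$. Then
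\[
\|P_jT(y^{\otimes5})\|\ge\tfrac34\vartheta p,\qquad\|P_jT(y'^{\otimes5})\|\le p^5=\tfrac12\vartheta p.
\]
By symmetry of $T$,
\[
P_jT(y^{\otimes5})-P_jT(y'^{\otimes5})=\sum_{i=0}^4P_jT\bigl((y-y')\otimes y'^{\otimes i}\otimes y^{\otimes(4-i)}\bigr)=\sqrt2\sum_{i=0}^4S^{j,i}(y,y,y,y)\,y.
\]
So some $i$ has $\|S^{j,i}(y,y,y,y)\|\ge\vartheta p/(20\sqrt2)\ge\vartheta^{5/4}/40$.\qed

\subsection{Proof of Lemma~\ref{lem:walk}}

Let $\widetilde S=\left(\begin{smallmatrix}0&S\\S^\top&0\end{smallmatrix}\right)$. Its values are symmetric matrices with the same norms as those of $S$. Because $S$ is balanced, $\sum_\alpha\widetilde S_\alpha^2\preceq\Id$. Let $m$ be the least positive integer with $\kappa^{nm}\ge2D$.

\paragraph{One trial}
Draw independent differences $X_{j,l}$, for $j\in[m]$ and $l\in[n]$. Put $A_0=\Id$ and $A_j=\widetilde S(X_{j,1},\dots,X_{j,n})A_{j-1}$. We reveal the differences in lexicographic order. Just before revealing $X_{j,l}$, form the array
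\[
\Psi_{j,l}=\widetilde S(X_{j,1},\dots,X_{j,l-1},\,\cdot\,,\dots,\,\cdot\,)\,A_{j-1}.
\]
View it as a matrix with $d$ rows, indexed by the $l$-th argument. Output its nonzero columns, normalized.

\textsc{Contract} performs $K^{10nm+1}$ independent trials. By minimality of $m$ we have $K^{nm}\le K^n(2D)^{100/\gamma}$, which gives the running time. It suffices to show that one trial succeeds with probability at least $K^{-10nm}$.

\paragraph{Analysis}
Fix a label for each $\delta_l$. With probability at least $K^{-2nm}$, every $X_{j,l}$ has the label of $\delta_l$. Condition on this. The $X_{j,l}$ remain independent, with means $\delta_l$ and covariances at most $4\,\Id$. By multilinearity $\E A_m=\widetilde S(\delta_1,\dots,\delta_n)^m$. This is a power of a symmetric matrix, so
\begin{equation}\label{eq:growth}
\E\|A_m\|_F\ge\kappa^{99nm}.
\end{equation}

Call step $(j,l)$ a \emph{success} if some normalized column $u$ of $\Psi_{j,l}$ has $|\ip{u,\delta_l}|\ge\kappa^{50}$. This is determined before $X_{j,l}$ is revealed. Revealing $X_{j,l}$ replaces each column by its inner product with $X_{j,l}$. In conditional expectation, this multiplies the squared Frobenius norm by at most $\|\delta_l\|^2+4\le K^8$. If the step is not a success, the factor is at most $\kappa^{100}+4\le\kappa^{102}$. Passing from $A_{j-1}$ to $\Psi_{j,1}$ does not increase the Frobenius norm, since $\sum_\alpha\widetilde S_\alpha^2\preceq\Id$.

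Let $E$ be the event that some step is a success. By induction over the steps,
\[
\E\|A_m\|_F^2\one_{E^c}\le2D\,\kappa^{102nm},\qquad\E\|A_m\|_F^2\le2D\,K^{8nm}.
\]
Combine these with \eqref{eq:growth}, Cauchy--Schwarz and $\sqrt{2D}\le\kappa^{nm}$. We get
\[
\kappa^{98nm}\le\kappa^{51nm}+K^{4nm}\Pr[E]^{1/2}.
\]
So $\Pr[E]\ge K^{-8nm}$. Removing the conditioning, a trial succeeds with probability at least $K^{-10nm}$.\qed

\end{document}
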